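\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\AR}{\textsc{AdmetaR}}

\title{Cancelling the Error Floor of Adaptive Momentum Optimizers to Any Order
with Signed Exponential Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ (2023) proposed \AR{}, an adaptive optimizer built on a double exponential moving average (DEMA), and stated an $O(\log T/\sqrt T)$ bound on the squared gradient for non-convex problems. Their proof uses a monotone second moment. We show that without monotonicity there is an error floor of exact order $(1-\beta_2)^2$, which is also the order of the best known bound for RMSprop. We then go below this order by using signed weights. Changing only the three DEMA coefficients lowers the floor of \AR{} to $O((1-\beta_2)^4)$. A cascade of $K$ averages, used with Adam's own denominator, has floor $O((1-\beta_2)^{\min\{2K,p-1\}})$ when the standardized noise has bounded $p$-th moments. No stable linear momentum with $K$ buffers and this denominator has a better exponent. For bounded noise, a suitable $K$ makes the floor exponentially small in $1/(1-\beta_2)$. For a given horizon $T$, we obtain the rate $O(1/\sqrt T)$, with neither floor nor logarithm, using a memory of only $T^{1/(4K)}$ steps. The upper bounds assume i.i.d.\ sampling, include dynamic Lookahead, and need neither bounded gradients nor a monotone second moment.
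\end{abstract}

\section{Introduction}

Most neural networks are trained either by stochastic gradient descent or by an adaptive method such as RMSprop or Adam \cite{adam}. An adaptive method moves along $m_t/(\sqrt{v_t}+\epsilon)$, where $m_t$ averages past gradients and $v_t$ is an exponential moving average (EMA) of their squares with decay $\beta_2$. Both are computed from the same samples, so the mean step need not point downhill \cite{reddi}. The resulting error persists as the step size tends to zero. We call it the \emph{error floor} and measure it on the scale of the squared gradient.

There have been three main responses. One changes the denominator, making it monotone or delaying it \cite{reddi,adashift,adopt}. Another lets the memory of an average grow with the horizon \cite{defossez,guo}. The third keeps the method and bounds its floor \cite{zhang}. The sharpest bound of this kind that we know is $O((1-\beta_2)^2)$, proved for RMSprop by Dereich and Jentzen \cite{dj26}, who also point to evidence that the exponent two is unimprovable for Adam. Appendix~\ref{app:related} discusses these works further.

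Chen et al.\ \cite{admeta} replace the usual momentum by a DEMA and add a dynamic form of Lookahead \cite{lookahead}. Their Theorem C.2 states that the resulting optimizer \AR{} satisfies
\begin{equation}\label{eq:source}
\min_{t\le T}\E\|\nabla f(\theta_t)\|^2\le \frac{Q_1+Q_2\log T}{\sqrt T}
\end{equation}
for bounded stochastic gradients with independent noise. The proof leaves out Lookahead and uses that the second moment never decreases. Their Remark 4 notes that this can fail and asks whether it is needed. The bound also shows no advantage of two averages over one.

This paper shows that \eqref{eq:source} fails without monotonicity, and that additional averages nevertheless give a large advantage. The bias of the mean step has an expansion in $1-\beta_2$ whose $l$-th term is proportional to $W(\beta_2^l)$, where $W$ is the transfer function of the momentum. Each additional average can place one zero of $W$ and so remove one term.

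Theorem~\ref{thm:dema} uses this to raise the exponent of the floor from two to four within the recursion of \AR{}. Theorem~\ref{thm:cascade} reaches every even exponent and then an exponentially small floor. Theorem~\ref{thm:tuned} gives the rate $O(1/\sqrt T)$ with short memory. Theorem~\ref{thm:lower} shows that the exponents of the cascade are optimal and that negative weights are necessary.

\section{Admeta with Signed Averages}

\subsection{Background}

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ that is bounded below, starting from a deterministic point $\theta_1$. The stochastic gradient is $g_t=G(\theta_t,\omega_t)$ with i.i.d.\ samples $\omega_t$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Fix $p\in(2,\infty]$, $L>0$ and $M\ge1$. We assume the following for all $\theta,\theta'$.
\begin{itemize}
\item[(A1)] $\E G(\theta,\omega)=\nabla f(\theta)$ and $\E\|G(\theta,\omega)-G(\theta',\omega)\|^2\le L^2\|\theta-\theta'\|^2$.
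\item[(A2)] Each coordinate $\xi$ of $G(\theta,\omega)-\nabla f(\theta)$ satisfies $\|\xi\|_2\le\sigma$ and $\|\xi\|_p\le M\|\xi\|_2$.
\end{itemize}
By (A1), $f$ is $L$-smooth. Both assumptions hold, for some $\sigma$ and $M$, whenever $f$ is $L$-smooth and the noise is additive, i.i.d.\ and in $L^p$. Since gradients may be unbounded, we measure stationarity by
\[
\Psi(\theta)=\frac{\|\nabla f(\theta)\|^2}{\|\nabla f(\theta)\|+\sigma+\epsilon}.
\]
If $\|\nabla f\|\le H$, as in \cite{admeta}, then $\|\nabla f\|^2\le(H+\sigma+\epsilon)\Psi$, and our bounds apply to the left side of \eqref{eq:source}.

\subsection{Backward-looking}

Throughout, $\beta=\beta_2\in[1/2,1)$, $\delta=1-\beta$, $u_j=\delta\beta^j$ and $\epsilon>0$. A \emph{filter} is an absolutely summable real sequence $(a_j)_{j\ge0}$ with sum one. The identity filter is $\id=(1,0,0,\dots)$. Given an inner filter $a$ and an outer filter $b$, set $g_t=0$ for $t\le0$ and define, coordinatewise,
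\begin{equation}\label{eq:rec}
h_t=\sum_{j\ge0}a_jg_{t-j},\qquad
m_t=\sum_{j\ge0}b_jh_{t-j},\qquad
v_t=\sum_{j\ge0}u_jh_{t-j}^2,\qquad
U_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.
\end{equation}
Adam has $a=\id$ and $b_j=(1-\beta_1)\beta_1^j$. \AR{} has the same $b$ and the inner filter
\[
I_t=\lambda I_{t-1}+g_t,\qquad h_t=\kappa g_t+\mu I_t .
\]
The published coefficients are $\kappa=10/\lambda-9$ and $\mu=25-10(\lambda+1/\lambda)$. Their weights sum to $(6-\lambda)/(1-\lambda)$. We divide $h_t$ by this number, which only rescales $\epsilon$.

\subsection{Forward-looking}

Fix a synchronization period $k\ge1$ and deterministic weights $\eta_t\in[\eta_*,1]$ with $\eta_*>0$. The iterates are
\begin{equation}\label{eq:look}
\theta_{t+1}=\begin{cases}
\theta_t-\alpha_tU_t,&k\nmid t,\\
\eta_t(\theta_t-\alpha_tU_t)+(1-\eta_t)\theta_{t+1-k},&k\mid t.
\end{cases}
\end{equation}
Taking $\eta_t=1$ switches Lookahead off. Over a whole number of periods the displacement is $-\sum_t\gamma_tU_t$, where $\gamma_t=\alpha_t\eta_{k\lceil t/k\rceil}$. We analyze \eqref{eq:rec}--\eqref{eq:look}, omitting the rectification and bias-correction factors, which tend to one (compare Remarks 1 and 2 of \cite{admeta}).

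\subsection{Implementations}

\textbf{Notations:}
\begin{itemize}
\item $w=a*b$ is the filter from $g$ to $m$, and $W(z)=\sum_jw_jz^j$.
\item A filter $b$ is \emph{$A$-stable} if $\sum_j|b_j|\beta^{-j/2}\le A$. An EMA is stable for some $A$ exactly under the familiar condition $\beta_1<\sqrt{\beta_2}$.
\item $\Gamma=(\sum_jb_j^2/u_j)^{1/2}$. Every coordinate of $U_t$ lies in $[-\Gamma,\Gamma]$ (Lemma~\ref{lem:det}).
\item $B_l(z)=(z-\beta^l)/(1-\beta^lz)$ is the all-pass filter with a zero at $\beta^l$.
\end{itemize}
In both algorithms, $0\le\beta_1\le\beta$ and all buffers start at zero.

\paragraph{Algorithm 1 (all-pass \AR{}).} Run \AR{} with
\[
\lambda=\beta,\qquad\kappa=-1/\beta,\qquad\mu=1/\beta-\beta .
\]
Equivalently, $h_t=I_{t-1}-\beta I_t$, so the inner filter is $B_1$.

\paragraph{Algorithm 2 (cascade of $K$ averages).} Use $v_t=\beta v_{t-1}+\delta g_t^2$ and $m_t=m_t^{(K)}$, where
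\[
m^{(1)}_t=\beta_1m^{(1)}_{t-1}+(1-\beta_1)g_t,\qquad
m^{(l+1)}_t=m^{(l)}_{t-1}+\beta^l\bigl(m^{(l+1)}_{t-1}-m^{(l)}_t\bigr)\quad(1\le l<K).
\]
Here $a=\id$ and $W(z)=\frac{1-\beta_1}{1-\beta_1z}\prod_{l=1}^{K-1}B_l(z)$.

\medskip
Both algorithms use one sample per step, and their filters do not involve the noise distribution. If $\beta_1=\beta$, then $\Gamma=1$ for Algorithm 1, and $\Gamma\le4K$ for Algorithm 2 when $K\delta\le1$ (Lemma~\ref{lem:filters}).

\section{Convergence Results}

Below, $Q_1$ and $Q_2$ are independent of $T$, and $Q_2$ is also independent of $\epsilon$.

\begin{theorem}[Convergence of \AR{} for non-convex optimization]\label{thm:dema}
Assume (A1) and (A2) with $p=\infty$. Let $a,b$ be $A$-stable with $|a_0|\ge1/A$, let $\alpha_t=\alpha/\sqrt t$, and put
\[
\Theta=\sum_{j\ge0}w_j\sum_{i=0}^ja_i^2u_{j-i}.
\]
There are $c,C>0$, depending only on $A$ and $M$, such that for $\delta\le c$ and all $T\ge1$,
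\[
\min_{t\le T}\E\Psi(\theta_t)\le\frac{Q_1+Q_2\log T}{\sqrt T}+Cd\sigma\bigl(|\Theta|+\delta^2\bigr)^2 .
\]
Always $|\Theta|\le A^4\delta$. For Algorithm 1 one can take $A=7$, and $|\Theta|\le6\delta^2$, so its floor is $O(\delta^4)$.
\end{theorem}

\begin{theorem}[Convergence of the cascade for non-convex optimization]\label{thm:cascade}
Assume (A1) and (A2), and run Algorithm 2 with $\alpha_t=\alpha/\sqrt t$.
\begin{itemize}
\item[(a)] Let $r=\min\{K,(p-1)/2\}$. There are $c,C>0$, depending only on $K,p,M$, such that for $\delta\le c$ and all $T\ge1$,
\[
\min_{t\le T}\E\Psi(\theta_t)\le\frac{Q_1+Q_2\log T}{\sqrt T}+Cd\sigma\,\delta^{2r}.
\]
\item[(b)] If $p=\infty$, there are $c,C>0$, depending only on $M$, such that the last term can be replaced by $d\sigma(CK\delta)^{2K}$ whenever $K\delta\le c$. For $\delta\le c$ and $K=\lfloor c/\delta\rfloor$, this is at most $d\sigma e^{-c/\delta}$.
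\end{itemize}
\end{theorem}

A floor of order $\delta^2$ falls below $T^{-1/2}$ only when the memory $1/\delta$ is at least of order $T^{1/4}$. Signed averages need much less.

\begin{theorem}[No floor and no logarithm]\label{thm:tuned}
Assume (A1) and (A2). Use either Algorithm 1 with $p=\infty$ and $r=2$, or Algorithm 2 with $K\ge2$, $p>6$ and $r=\min\{K,(p-1)/2\}$. Set $\alpha_t=\alpha/\sqrt T$ and $\beta_1=\beta_2=1-T^{-1/(4r)}$. For all sufficiently large $T$,
\[
\min_{t\le T}\E\Psi(\theta_t)\le\frac C{\sqrt T}
\left(\frac{f(\theta_1)-\inf f}{\eta_*\alpha}+\frac{Ld\alpha}{\eta_*}+d\sigma\right),
\]
where $C$ depends only on $K,p,M$.
\end{theorem}

\section{Ablation Study}

We now ask, by means of lower bounds, what happens when an ingredient is removed. Let $\epsilon\le1$, and fix any positive nonincreasing sequences $\alpha_t$ and $\eta_t\le1$.

We say that a method has \emph{floor at least $\Phi$} if there are a problem and a starting point with $\E|f'(\theta_t)|^2\ge\Phi$ for every $t\ge1$. The problem must be one-dimensional and convex, with $|f'|\le1$ and bounded additive i.i.d.\ noise, and it must satisfy (A1) and (A2) with $L=1$, $\sigma=2$, $M=3$. Then also $\E\Psi(\theta_t)\ge\Phi/4$.

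A filter has \emph{order at most $K$} if its transfer function is $\mathsf P/\mathsf Q$ for polynomials with $\deg\mathsf P<K$ and $\deg\mathsf Q\le K$. By Cramer's rule, this includes every fixed linear combination of $K$ buffers that are updated linearly from their previous values and $g_t$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For \eqref{eq:rec}--\eqref{eq:look}, the following hold.
\begin{itemize}
\item[(a)] \emph{Finitely many buffers or moments.} Let $a=\id$, and let $b$ be $A$-stable and of order at most $K$. For some $c=c(K,A,p)>0$ and all $\delta\le c$, the floor is at least $c\,\delta^{\min\{2K,p-1\}}$.
\item[(b)] \emph{No negative weights.} Let $a=\id$, and let $b$ be $A$-stable and nonnegative, of any order. The floor is at least $c\,\delta^2/\min\{A,\Gamma\}^4$ for an absolute constant $c>0$.
\item[(c)] \emph{Published coefficients.} For \AR{} with the published $\kappa,\mu$ and any fixed $\lambda\in(0,1)$, $\beta_1\in[0,1)$, there is $c=c(\lambda,\beta_1)>0$ such that the floor is at least $c\,\delta^2$ for all $\delta\le c$.
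\end{itemize}
\end{theorem}

Part (a) matches Theorem~\ref{thm:cascade}(a). Part (b) shows that a nonnegative momentum with $\Gamma=O(1/\delta)$ has at best a polynomially small floor, whereas the cascade has an exponentially small one under the same constraint. Part (c) matches the general case of Theorem~\ref{thm:dema}. Its example has bounded gradients, independent noise and $v_1$ bounded away from zero, so it disproves \eqref{eq:source} for this recursion.

\section{Conclusion}

The floor $(1-\beta_2)^2$ is not forced by Adam's denominator. It can be cancelled by the momentum, and each additional average raises the exponent by two until the tails of the noise intervene. This gives DEMA a provable advantage over EMA, for coefficients different from the published ones.

\section{Limitation}

The cancellation uses identically distributed samples, a mean-square Lipschitz oracle and the moment ratio in (A2). These are not hypotheses of \cite{admeta}, although they hold when its independent noise is additive and i.i.d. The admissible range of $\delta$ depends on $M$, and we have not optimized constants. The constant $Q_1$ and the threshold for $T$ in Theorem~\ref{thm:tuned} depend on $\epsilon$. Theorem~\ref{thm:lower}(a) concerns second moments of raw gradients only. We do not treat adversarial regret or the non-adaptive optimizer \textsc{AdmetaS}, and we report no experiments.

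\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}

\paragraph{Adam Family}
Non-convergence with fixed decay parameters is due to Reddi et al.\ \cite{reddi} and was extended in \cite{heilman}. Our lower bounds follow their strategy of making the iterates drift uphill on a linear function. Dereich and Jentzen \cite{dj24} study Adam through its stationary mean step, and \cite{symmetry} links its bias to asymmetry of the noise. The closest work is \cite{dj26}. It proves a floor $O(\delta^2)$ for the objective value of RMSprop, uniformly in $\epsilon$, with bounded non-degenerate gradients and a Polyak--\L{}ojasiewicz inequality. It also derives inverse moments of $v_t$ from a Laplace transform condition, as our Lemma~\ref{lem:inv} does.

\paragraph{Modified Denominators}
AMSGrad \cite{reddi} uses a running maximum, which never forgets a large value of $v_t$. AdaShift \cite{adashift} and ADOPT \cite{adopt} normalize a gradient by older gradients only. AMSGrad and ADOPT have no floor under their assumptions, and we claim no better rate than theirs. In \eqref{eq:rec}, the denominator forgets exponentially and still bounds every update, without clipping.

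\paragraph{Other Momentum Schemes}
QHAdam \cite{qh} and AdEMAMix \cite{ademamix} mix averages with nonnegative weights. Positive-negative momentum \cite{pnm} uses signs to amplify noise. Cascades of all-pass filters are classical in system identification \cite{ninness}.

\paragraph{Discussion}
Cancelling successive bias terms by signed combinations is the principle behind Richardson extrapolation and the generalized jackknife \cite{jack}. Laplace transforms are an established tool for self-normalized ratios \cite{zou}, and freezing the parameter over blocks is standard in stochastic approximation. To our knowledge, the conditions $W(\beta_2^l)=0$, the floors beyond $\delta^2$ for general asymmetric noise, and their optimality are new.

\section{Proof of Convergence}

We first study one coordinate with the parameter held fixed. A descent argument over blocks then transfers the estimates to the moving iterates.

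\subsection{Preparations}

Let $\varphi(y)=1/(\sqrt y+\epsilon)$. As the composition of $1/(\,\cdot+\epsilon)$ with a Bernstein function, $\varphi$ is completely monotone. Bernstein's theorem gives a finite positive measure $\nu$ with $\varphi(y)=\int_0^\infty e^{-sy}\nu(ds)$. In particular, every $|\varphi^{(l)}|$ is positive and decreasing on $(0,\infty)$. Direct computation gives
\begin{equation}\label{eq:phi}
\varphi(y)\le\varphi(1)(1+y^{-1/2}),\qquad
|\varphi'(y)|\le\varphi(y)/y,\qquad
\varphi''(y)\le\varphi(y)/y^2 .
\end{equation}
For a scalar history $x=(x_0,x_1,\dots)$, indexed by age, put $|x|_u^2=\sum_ju_jx_j^2$ and
\[
h_l=\sum_ia_ix_{l+i},\qquad m=\sum_lb_lh_l=\sum_jw_jx_j,\qquad v=|h|_u^2,\qquad\cU(x)=m\varphi(v).
\]
Tildes denote the same quantities for a second history $\tilde x$.

\begin{lemma}\label{lem:det}
If $a,b$ are $A$-stable, then $1\le\Gamma\le A/\sqrt\delta$, $|\cU(x)|\le\Gamma$, and
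\[
|\cU(x)-\cU(\tilde x)|\le2A\Gamma\varphi(v)|x-\tilde x|_u\le(2A\Gamma/\epsilon)|x-\tilde x|_u .
\]
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $1=\sum_jb_j\le\Gamma$ and $|m|\le\Gamma|h|_u$. Also $\Gamma\le\sum_j|b_j|u_j^{-1/2}\le A/\sqrt\delta$. A shift by $i$ has norm at most $\beta^{-i/2}$ for $|\cdot|_u$, so $|h-\tilde h|_u\le A|x-\tilde x|_u$. Now use
\[
\cU(x)-\cU(\tilde x)=\varphi(v)\bigl[m-\tilde m+\cU(\tilde x)(|\tilde h|_u-|h|_u)\bigr].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:filters}
The filters of Algorithm 1 are $7$-stable, with $|a_0|\ge1/2$ and $|\Theta|\le6\delta^2$. Those of Algorithm 2 are $7^K$-stable. If $\beta_1=\beta$, then $\Gamma=1$ for Algorithm 1, and $\Gamma\le4K$ for Algorithm 2 when $K\delta\le1$.
\end{lemma}
\begin{proof}
The norm $\sum_j|b_j|\beta^{-j/2}$ is submultiplicative under convolution. For an EMA with $\beta_1\le\beta$ it is at most $1+\sqrt\beta$. The weights of $B_l$ are $-\beta^l$ at $j=0$ and $(1-\beta^{2l})\beta^{l(j-1)}$ for $j\ge1$. Their norm is
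\[
\beta^l+\beta^{-1/2}\frac{1-\beta^{2l}}{1-\beta^{l-1/2}}\le1+4\sqrt2<7 .
\]
For Algorithm 1, $a_0=-\beta$, and the terms of $\Theta$ with $i=0$ sum to $\beta^2\delta W(\beta)=0$. Since $\sum_{i\ge1}a_i^2=1-\beta^2\le2\delta$ and $\sum_j|w_j|\le3$, the other terms contribute at most $6\delta^2$ in absolute value.

The EMA with $\beta_1=\beta$ has $b=u$ and $\Gamma=1$. For Algorithm 2, Parseval's identity shows that $\delta\Gamma^2$ is the mean of $|W|^2$ on the circle $|z|=\beta^{-1/2}$. Since $|B_l(z)|^2-1=(|z|^2-1)(1-\beta^{2l})/|1-\beta^lz|^2$, the maximum of $|B_l|$ on this circle is at $z=\beta^{-1/2}$. Hence
\[
\Gamma\le\prod_{l=1}^{K-1}\beta^{-1/2}\frac{1-\beta^{l+1/2}}{1-\beta^{l-1/2}}\le(2K-1)\beta^{-K/2}\le4K.\qedhere
\]
\end{proof}

Until Lemma~\ref{lem:drift}, the $x_j=\bar g+\xi_j$ are i.i.d.\ copies of $g=\bar g+\xi$, where $\E\xi=0$ and $\|\xi\|_p\le M\|\xi\|_2$. The \emph{mean step} is $F=\E\,\cU(x)$.

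\textbf{Remark 1.} Dividing both $g$ and $\epsilon$ by $\|g\|_2$ leaves $\cU$ unchanged, and the case $g=0$ is trivial. We therefore assume $\E g^2=1$ in Lemmas~\ref{lem:inv}--\ref{lem:var}. Then $\|g\|_p\le1+M$.

\textbf{Remark 2.} \emph{Setting I} is that of Theorem~\ref{thm:dema}, and \emph{Setting II} is that of Theorem~\ref{thm:cascade}. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $A,M$ in Setting I and on $K,p,M$ in Setting II, and $\delta\le c$. They never depend on $\delta$ or $\epsilon$.

\begin{lemma}[Inverse moments]\label{lem:inv}
We have $\|1/v\|_q\le C$ for $1\le q\le c/\delta$, and $c\varphi(1)\le\E\varphi(v)\le C\varphi(1)$. In Setting II these constants do not depend on $K$.
\end{lemma}
\begin{proof}
We first show that, for some $c_0\in(0,1)$,
\begin{equation}\label{eq:small}
\mathbb P(h_l^2\ge c_0\mid x_{l+1},x_{l+2},\dots)\ge c_0 .
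\end{equation}
Every affine function $X$ of $\xi$ has $\|X\|_p\le(1+M)\|X\|_2$. H\"older's inequality then gives $\mathbb P(X^2\ge\frac12\E X^2)\ge c$. Conditionally on the older inputs, $h_l$ is an affine function of $\xi_l$. Its conditional second moment is $1$ in Setting II and at least $\|\xi\|_2^2/A^2$ in Setting I. This proves \eqref{eq:small}, except in Setting I with $\|\xi\|_2\le1/(4AM)$. In that case $|h_l|\ge|\bar g|-A\|\xi\|_\infty\ge1/2$ almost surely.

By \eqref{eq:small}, for $y\ge0$ the conditional mean of $e^{-yh_l^2}$ is at most $1-c_0(1-e^{-c_0y})\le\exp(-c_0^2y/(1+y))$. Comparison with an integral gives
\[
\sum_l\frac{su_l}{1+su_l}\ge\frac{\log(1+s\delta)}{\log(1/\beta)}\ge\frac{\log(1+s\delta)}{2\delta}.
\]
Integrating out $x_0,x_1,\dots$ in turn yields $\E e^{-sv}\le(1+s\delta)^{-n}$ with $n=c_0^2/(2\delta)$. For integers $1\le q\le n/2$,
\[
\E v^{-q}=\int_0^\infty\frac{s^{q-1}\E e^{-sv}}{(q-1)!}\,ds\le\frac{\delta^{-q}}{(n-1)\cdots(n-q)}\le(4/c_0^2)^q .
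\]
For other $q$, round up. The upper bound on $\E\varphi(v)$ follows from \eqref{eq:phi}. The lower bound follows from Jensen's inequality, because $\E v\le A^2$ in Setting I and $\E v=1$ in Setting II.
\end{proof}

\subsection{Analysis of the Mean Step}

\begin{lemma}[Mean step of \AR{}]\label{lem:dema}
In Setting I,
\[
F=\bar g\,\E\varphi(v)+\Theta\,\E\xi^3\,\E\varphi'(v)+O\bigl((\delta|\bar g|+\delta^2)\varphi(1)\bigr).
\]
\end{lemma}
\begin{proof}
Write $v=\sum_{i,j}P_{ij}x_ix_j$, where $P_{ij}=\sum_lu_la_{i-l}a_{j-l}$ and $a$ vanishes at negative indices. The sums $\rho_j=\sum_i|P_{ij}|$ satisfy
\begin{equation}\label{eq:rho}
\rho_j\le A^2\delta,\qquad\sum_j\rho_j\le A^2 .
\end{equation}
Note that $\Theta=\sum_jw_jP_{jj}$, so $|\Theta|\le A^4\delta$. Obtain $\tilde x$ from $x$ by resampling $x_j$ independently. Then
\[
v-\tilde v=2(\xi_j-\tilde\xi_j)Y_j+P_{jj}(\xi_j^2-\tilde\xi_j^2),\qquad
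Y_j=\bar g\sum_iP_{ij}+\sum_{i\ne j}P_{ij}\xi_i ,
\]
and $|v-\tilde v|\le C\delta$. Between $v$ and $\tilde v$, the function $\varphi''$ is at most $\varphi''(v)+\varphi''(\tilde v)$. This has mean $O(\varphi(1))$, by \eqref{eq:phi} and Lemma~\ref{lem:inv}.

Since $\xi_j$ is centered and independent of $\tilde v$,
\[
\E[\xi_j\varphi'(v)]=\E[\xi_j(\varphi'(v)-\varphi'(\tilde v))]=O(\delta\varphi(1))
\]
for every $j$. With \eqref{eq:rho}, this gives $\E[Y_j\varphi'(v)]=O((\delta|\bar g|+\delta^2)\varphi(1))$.

Next, expand $\varphi(v)$ to first order at $\tilde v$. The variable $\xi_j$ is independent of $(\tilde v,Y_j,\tilde\xi_j)$, and $(\tilde v,Y_j)$ has the same law as $(v,Y_j)$. Therefore
\[
\E[\xi_j\varphi(v)]=2\E\xi^2\,\E[Y_j\varphi'(v)]+P_{jj}\E\xi^3\,\E\varphi'(v)+O(\delta^2\varphi(1)).
\]
Insert this in $F=\bar g\,\E\varphi(v)+\sum_jw_j\E[\xi_j\varphi(v)]$.
\end{proof}

\begin{lemma}[Mean step of the cascade]\label{lem:cascade}
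In Setting II, $|F-\bar g\,\E\varphi(v)|\le C\delta^r\varphi(1)$. If $p=\infty$ and $K\delta\le c$, the bound can be replaced by $(CK\delta)^K\varphi(1)$, with $c,C$ depending only on $M$.
\end{lemma}
\begin{proof}
For $y\ge0$, let $\psi(y)=\E[ge^{-yg^2}]/\E e^{-yg^2}$. Here $v=\sum_ju_jx_j^2$, so independence gives $\E[x_je^{-sv}]=\psi(su_j)\E e^{-sv}$. By Fubini's theorem,
\begin{equation}\label{eq:laplace}
F=\int_0^\infty\Bigl(\sum_jw_j\psi(su_j)\Bigr)\E e^{-sv}\,\nu(ds).
\end{equation}

$\bullet$ \emph{Expansion of $\psi$.} Let $n=\lceil r\rceil-1\le K-1$. We claim that
\begin{equation}\label{eq:taylor}
\Bigl|\psi(y)-\bar g-\sum_{l=1}^nc_ly^l\Bigr|\le C_*y^r\qquad\text{for all }y\ge0,
\end{equation}
for some coefficients $c_l$ and some $C_*\le C$. The Taylor remainder of degree $n$ of $e^{-y}$ is at most $2\min\{y^n,y^{n+1}\}\le2y^r$ in absolute value, and $\E|g|^{2r+1}\le C$. Hence the numerator and denominator of $\psi$ are each a polynomial of degree $n$ with bounded coefficients, plus $O(y^r)$. On $[0,1/2]$ the denominator is at least $1-y\ge1/2$. Division gives \eqref{eq:taylor} there, with $|c_l|\le C$. Since $|g|$ and $e^{-yg^2}$ are oppositely ordered, $|\psi(y)|\le\E|g|\le1$ for all $y\ge0$. This gives \eqref{eq:taylor} for $y\ge1/2$.

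If $p=\infty$, then $r=K$, and $\psi$ is analytic with $|\psi|\le2$ on the complex disc of radius $y_0=1/(4(1+M)^2)$. Cauchy's estimates bound its Taylor coefficients by $2y_0^{-l}$. The left side of \eqref{eq:taylor} is thus at most $4(y/y_0)^K$ for $y\le y_0/2$, and at most $1+2\sum_{l<K}(y/y_0)^l\le5(2y/y_0)^K$ otherwise. So $C_*\le C(M)^K$ in this case.

$\bullet$ \emph{Cancellation.} We have $\sum_jw_j=1$ and
\[
\sum_jw_ju_j^l=\delta^lW(\beta^l)=0\qquad(1\le l\le n).
\]
Together with $\sum_j|w_j|\le7^K$, this gives $|\sum_jw_j\psi(su_j)-\bar g|\le7^KC_*(s\delta)^r$.

$\bullet$ \emph{Bound for the integral.} Since $s^re^{-sv/2}\le(r/v)^r$, formula \eqref{eq:laplace} yields
\[
|F-\bar g\,\E\varphi(v)|\le7^KC_*(r\delta)^r\,\E[v^{-r}\varphi(v/2)].
\]
By \eqref{eq:phi} and Lemma~\ref{lem:inv} with $q=r+1$, the last expectation is at most $C(p,M)^{r+1}\varphi(1)$. Both claims follow.
\end{proof}

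\begin{lemma}[Variance]\label{lem:var}
Let $\hat U_t=\cU(\hat g_t,\hat g_{t-1},\dots)$, where $(\hat g_t)_{t\in\mathbb Z}$ are i.i.d.\ copies of $g$. For every finitely supported real sequence $(\gamma_t)$,
\[
\operatorname{Var}\Bigl(\sum_t\gamma_t\hat U_t\Bigr)\le V\sum_t\gamma_t^2,
\]
where $V=C$ if $p>6$, and $V=C\delta^{-2}$ in general.
\end{lemma}
\begin{proof}
Let $\ell_j=\|\cU(x)-\cU(\tilde x)\|_2$, where $\tilde x$ has $x_j$ resampled. The Efron--Stein inequality \cite{es} bounds a variance by half the sum of the mean squared changes caused by resampling one input. It extends to countably many inputs by martingale convergence. With Young's convolution inequality, it gives
\[
\operatorname{Var}\Bigl(\sum_t\gamma_t\hat U_t\Bigr)\le\sum_i\Bigl(\sum_{t\ge i}|\gamma_t|\ell_{t-i}\Bigr)^2\le\Bigl(\sum_j\ell_j\Bigr)^2\sum_t\gamma_t^2 .
\]
Lemmas~\ref{lem:det} and~\ref{lem:inv} and H\"older's inequality give $\ell_j\le C\Gamma\sqrt{u_j}\le C\beta^{j/2}$, which proves the general bound. We also have
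\[
|\cU(x)-\cU(\tilde x)|\le|w_j||x_j-\tilde x_j|v^{-1/2}+|\tilde m||v-\tilde v|(v^{-3/2}+\tilde v^{-3/2}).
\]
Here $\|\tilde m\|_p\le C$ and $\|v-\tilde v\|_{p/2}\le C\rho_j$, where $\rho_j=u_j$ in Setting II. If $p>6$, then $3/p<1/2$, and H\"older's inequality gives $\ell_j\le C(|w_j|+\rho_j)$. Now sum over $j$, using \eqref{eq:rho}.
\end{proof}

We now undo the normalization. Let $F(\theta)\in\mathbb R^d$ be the vector of mean steps for the coordinates $G_i(\theta,\omega)$, and let
\[
\Psi^\circ(\theta)=\sum_{i=1}^d\frac{(\partial_if(\theta))^2}{\|G_i(\theta,\cdot)\|_2+\epsilon}\ \ge\ \Psi(\theta).
\]

\begin{lemma}[Drift]\label{lem:drift}
Let $\varrho$ be $C(|\Theta|+\delta^2)$, $C\delta^r$ or $(CK\delta)^K$, in the situations of Theorem~\ref{thm:dema}, Theorem~\ref{thm:cascade}(a) and Theorem~\ref{thm:cascade}(b) respectively. With $\cE=d\sigma\varrho^2$,
\[
\langle\nabla f,F\rangle\ge c_1\Psi^\circ-C_1\cE,\qquad
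\|F\|^2\le C_1(\Psi^\circ+\cE)/\epsilon .
\]
The constants $c_1,C_1>0$ depend only on those of Lemma~\ref{lem:inv}.
\end{lemma}
\begin{proof}
Under the smallness conditions of the theorems, $\varrho\le1/8$. Consider one coordinate. By Lemmas~\ref{lem:inv}--\ref{lem:cascade}, we have $F=(\bar g+e)\E\varphi(v)$, where
\[
\frac c{\|g\|_2+\epsilon}\le\E\varphi(v)\le\frac C{\|g\|_2+\epsilon},\qquad
|e|\le\frac{|\bar g|}8+\varrho\|g\|_2\le\frac{|\bar g|}4+\varrho\|\xi\|_2 .
\]
Thus $\bar g(\bar g+e)\ge\bar g^2/2-\varrho^2\|\xi\|_2^2$ and $(\bar g+e)^2\le4\bar g^2+2\varrho^2\|\xi\|_2^2$. Use $\|\xi\|_2^2/(\|g\|_2+\epsilon)\le\sigma$ and sum over the coordinates.
\end{proof}

\subsection{Convergence Analysis with Forward-looking}

Choose $1=t_0<t_1<\cdots$ with $t_n\equiv1\pmod k$. Define
\[
J_n=\{t_n,\dots,t_{n+1}-1\},\quad\vartheta_n=\theta_{t_n},\quad S_n=\sum_{t\in J_n}\gamma_t,\quad
D_n=\vartheta_{n+1}-\vartheta_n=-\sum_{t\in J_n}\gamma_tU_t .
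\]
For $t\ge t_n$, the vector $\theta_t-\vartheta_n$ is a combination of the $U_i$, $t_n\le i<t$, with coefficients at most $\alpha_i$ in absolute value. Hence
\begin{equation}\label{eq:move}
\|\theta_t-\vartheta_n\|\le\Gamma\sqrt d\sum_{t_n\le i<t}\alpha_i .
\end{equation}
For $n\ge1$, put $H_n=\sqrt d\,\sigma+\epsilon+\|\nabla f(\theta_1)\|+L\Gamma\sqrt d\sum_{t<t_n}\alpha_t$ and
\[
e_n=\frac{2A\Gamma^2L\sqrt d}\epsilon\sum_{t\in J_{n-1}\cup J_n}\alpha_t,\qquad
e_n'=\frac{4A\Gamma H_n}\epsilon\,\beta^{|J_{n-1}|/2}.
\]
These measure the motion within two blocks and the influence of older gradients.

\begin{lemma}[Descent over blocks]\label{lem:block}
There are $c,C>0$, depending only on $c_1,C_1$, with the following property. If $1\le n_0\le n_1$, and $e_n\le c$ and $e_n'\le1$ for $n_0\le n\le n_1$, then
\begin{align*}
\sum_{n=n_0}^{n_1}S_n\E\Psi(\vartheta_{n-1})\le C\Bigl[&\E f(\vartheta_{n_0})-\inf f+L\E\|D_{n_0-1}\|^2+LdV\sum_{t<t_{n_1+1}}\alpha_t^2\\
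&+\sum_{n=n_0}^{n_1}S_n\bigl(\cE+(\sigma+\epsilon)e_n^2+H_ne_n'\bigr)\Bigr].
\end{align*}
\end{lemma}
\begin{proof}
Smoothness and $2\|D_{n-1}\|\|D_n\|\le\|D_{n-1}\|^2+\|D_n\|^2$ give
\begin{equation}\label{eq:descent}
f(\vartheta_{n+1})\le f(\vartheta_n)+\langle\nabla f(\vartheta_{n-1}),D_n\rangle+\tfrac L2\|D_{n-1}\|^2+L\|D_n\|^2 .
\end{equation}
Fix $n$, and let $\mathcal G$ be generated by the samples before time $t_{n-1}$. Put $\hat\omega_t=\omega_t$ for $t\ge t_{n-1}$, and let $\hat\omega_t$ be fresh independent samples for all integers $t<t_{n-1}$. Let $\hat U_t$ be the update computed from $\hat g_t=G(\vartheta_{n-1},\hat\omega_t)$. Given $\mathcal G$, these gradients are i.i.d. So $\E[\hat U_t\mid\mathcal G]=F(\vartheta_{n-1})$, and Lemma~\ref{lem:var} applies to each coordinate.

$\bullet$ \emph{Bound for $U_t-\hat U_t$.} For $t\in J_n$, Lemma~\ref{lem:det} gives
\[
\E[\|U_t-\hat U_t\|^2\mid\mathcal G]\le\Bigl(\frac{2A\Gamma}\epsilon\Bigr)^2\sum_{i\le t}u_{t-i}\E[\|g_i-\hat g_i\|^2\mid\mathcal G]\le e_n^2+Z_t^2 .
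\]
Here the terms with $i\ge t_{n-1}$ are bounded by (A1) and \eqref{eq:move}, and $Z_t^2$ denotes the sum of the others. For $i<t_{n-1}$, both $\E\|g_i\|^2$ and $\E\|\hat g_i\|^2$ are at most $H_n^2$. These indices have total weight at most $\beta^{|J_{n-1}|}$. Thus $\E Z_t^2\le(e_n')^2$.

$\bullet$ \emph{Bound for the linear term.} Since $\|\nabla f(\vartheta_{n-1})\|\le H_n$, Lemma~\ref{lem:drift} gives
\[
\E\langle\nabla f(\vartheta_{n-1}),D_n\rangle\le S_n\bigl(-c_1\E\Psi^\circ(\vartheta_{n-1})+C_1\cE+e_n\E\|\nabla f(\vartheta_{n-1})\|+H_ne_n'\bigr).
\]
The definition of $\Psi$ implies $\|\nabla f\|\le\Psi+\sqrt{(\sigma+\epsilon)\Psi}$. For $e_n\le c_1/4$, it follows that
\[
e_n\|\nabla f\|\le c_1\Psi^\circ/2+(\sigma+\epsilon)e_n^2/c_1 .
\]

$\bullet$ \emph{Bound for the quadratic term.} Write $U_t=F+(\hat U_t-F)+(U_t-\hat U_t)$ with $F=F(\vartheta_{n-1})$. Using $LS_n\le\epsilon e_n$ and $e_n,e_n'\le1$, we get
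\begin{align*}
L\E\|D_n\|^2&\le3LS_n^2\bigl(\E\|F\|^2+e_n^2+(e_n')^2\bigr)+3LdV\sum_{t\in J_n}\alpha_t^2\\
&\le3C_1e_nS_n\bigl(\E\Psi^\circ(\vartheta_{n-1})+\cE\bigr)+3\epsilon S_n(e_n^2+e_n')+3LdV\sum_{t\in J_n}\alpha_t^2 .
\end{align*}
Sum the expectation of \eqref{eq:descent} over $n$. Each $L\E\|D_n\|^2$ has coefficient at most $3/2$. If $e_n\le c_1/(18C_1)$, the total coefficient of $S_n\E\Psi^\circ(\vartheta_{n-1})$ is therefore at most $-c_1/4$. Rearranging, with $\epsilon\le H_n$ and $\Psi\le\Psi^\circ$, proves the lemma.
\end{proof}

In the next two proofs, asymptotic notation may depend on everything except $n$ and $T$.

\begin{proof}[Proof of Theorems~\ref{thm:dema} and~\ref{thm:cascade}]
Take $|J_n|=k\lceil(n+1)^{1/4}\rceil$. Then $t_n\asymp n^{5/4}$, both $S_n$ and $e_n$ are $O(n^{-3/8})$, and $H_n=O(n^{5/8})$. Moreover, $e_n'$ decays faster than every power of $n$. So the hypotheses of Lemma~\ref{lem:block} hold from some fixed $n_0$ on, and $\sum_nS_n(e_n^2+H_ne_n')<\infty$. The first terms in its bound are finite by \eqref{eq:move}.

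Let $n_1$ be the last block that ends by time $T$. For large $T$ we have $\sum_{n=n_0}^{n_1}S_n\ge\eta_*\alpha\sqrt T$, while $\sum_{t\le T}\alpha_t^2\le\alpha^2(1+\log T)$. Dividing by $\sum S_n$ gives
\[
\min_{t\le T}\E\Psi(\theta_t)\le\frac{Q_1+Q_2\log T}{\sqrt T}+Cd\sigma\varrho^2,\qquad Q_2=\frac{CLdV\alpha}{\eta_*}.
\]
Enlarging $Q_1$ covers the finitely many remaining $T$. Now insert $\varrho$ from Lemma~\ref{lem:drift}. The bounds on $\Theta$ were proved in Lemmas~\ref{lem:filters} and~\ref{lem:dema}. For the last claim of Theorem~\ref{thm:cascade}(b), decrease $c$ so that $Cc\le1/e$, and note that $2\lfloor c/\delta\rfloor\ge c/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Here $r\ge2$, so $\delta\ge T^{-1/8}$. By Lemmas~\ref{lem:filters} and~\ref{lem:var}, the quantities $A$, $\Gamma$ and $V$ are bounded in terms of $K,p,M$. Take $|J_n|=k\lceil T^{1/5}\rceil$ and $n_0=1$, and let $n_1$ be the last block that ends by time $T$.

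Uniformly for $n\le n_1$, we have $e_n=O(T^{-3/10})$ and $H_n=O(\sqrt T)$. Since $\delta|J_n|\ge T^{3/40}$, the term $e_n'$ decays faster than every power of $T$. Hence $(\sigma+\epsilon)e_n^2+H_ne_n'=o(T^{-1/2})$. By \eqref{eq:move}, $\|D_0\|=O(T^{-3/10})$ and $f(\vartheta_1)\le f(\theta_1)+o(1)$, deterministically. Finally, $\sum S_n\ge\eta_*\alpha\sqrt T/2$ for large $T$, $\sum_{t\le T}\alpha_t^2=\alpha^2$, and $\cE\le Cd\sigma/\sqrt T$. Lemma~\ref{lem:block} gives the claim.
\end{proof}

\section{Proof of the Lower Bounds}

\begin{lemma}[Uphill drift]\label{lem:uphill}
Let $a,b$ be stable, and let $g$ be bounded, with mean $\zeta>0$ and mean step $F<0$. Define $f$ by $f'(\theta)=\max\{-\zeta,\min\{\theta,\zeta\}\}$, and use additive i.i.d.\ noise distributed as $g-\zeta$. For all sufficiently large $\theta_1$, we have $\E|f'(\theta_t)|^2\ge\zeta^2/2$ for every $t$.
\end{lemma}
\begin{proof}
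First run the method on the linear function $\zeta\theta$, so that the gradients are i.i.d.\ copies of $g$. By Lemma~\ref{lem:det}, $U_t$ differs from its stationary version by $O(\beta^{t/2})$. The ergodic theorem gives $t^{-1}\sum_{i\le t}U_i\to F<0$ almost surely. So $S^*=\sup_{t\ge0}\sum_{i=1}^tU_i$ is almost surely finite.

Since $\gamma_t$ is nonincreasing, summation by parts gives $\sum_{i\le t}\gamma_iU_i\le\alpha_1S^*$. Allowing for an unfinished Lookahead period, we get $\theta_t\ge\theta_1-\alpha_1(S^*+k\Gamma)$ for all $t$. For large $\theta_1$, the iterates therefore stay in $[\zeta,\infty)$ with probability at least $1/2$. On this event they coincide with the iterates for $f$, and $f'(\theta_t)=\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to construct laws with $\zeta>0$ and $F<0$. In (a) and (b), our laws satisfy $1\le\|g\|_2\le\|g\|_p\le\sqrt2$ and $\zeta\le1/2$. Then $\|g-\zeta\|_2\ge\sqrt3/2$ and $\|g-\zeta\|_p\le2$, so (A2) holds with $\sigma=2$ and $M=3$. For $a=\id$, conditioning on each input gives
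\begin{equation}\label{eq:chi}
F=\E[g\chi(g^2)],\qquad\chi(y)=\sum_jw_j\E\varphi\Bigl(u_jy+\sum_{i\ne j}u_ix_i^2\Bigr).
\end{equation}
The function $\chi$ depends only on the law of $g^2$, so we can choose the signs of $g$ afterwards.

$\bullet$ \emph{Part (a) when $2K\le p-1$.} We first show that
\begin{equation}\label{eq:nonzero}
\max_{1\le l\le K}|W(\beta^l)|\ge c(K).
\end{equation}
Write $W=\mathsf P/\mathsf Q$ in lowest terms, with $\mathsf Q(z)=\prod_{i=1}^K(1-\lambda_iz)$ and $\lambda_i\in\mathbb C$. Stability forces $|\lambda_i|\le\sqrt\beta$, so $|1-\lambda_i|\ge\delta/2$. Hence $|\mathsf Q(\beta^l)/\mathsf Q(1)|\le(1+2K)^K$ for $l\le K$. Lagrange interpolation gives
\[
\mathsf Q(1)=\mathsf P(1)=\sum_{l=1}^KW(\beta^l)\mathsf Q(\beta^l)\prod_{\substack{1\le i\le K\\ i\ne l}}\frac{1-\beta^i}{\beta^l-\beta^i}.
\]
Each fraction is at most $K2^K$ in absolute value, which proves \eqref{eq:nonzero}.

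Let $l$ attain the maximum, and let $g^2$ be uniform on $\{1+i/K:0\le i\le K\}$. For $y\in[1,2]$, the argument of $\varphi$ in \eqref{eq:chi} lies in $[1,2]$ and within $\delta$ of $v$. On this interval, $(-1)^l\varphi^{(l)}\ge c$ and $|\varphi^{(l+1)}|\le C$, uniformly for $\epsilon\in[0,1]$, by compactness. Therefore
\[
\chi^{(l)}(y)=\delta^lW(\beta^l)\E\varphi^{(l)}(v)+O(\delta^{l+1}),
\]
and $|\chi^{(l)}|\ge c\delta^K$ on $[1,2]$ for small $\delta$. The $l$-th forward difference of $\chi$ at $1$ with step $1/K$ equals $K^{-l}\chi^{(l)}(y)$ for some $y\in[1,2]$. So there are support points $y_1,y_2$ with $\chi(y_1)-\chi(y_2)\ge c\delta^K$.

Put $\tau=1/(2K+2)$ and let $0<\zeta\le\tau$. Choose the signs so that $\E[g;g^2=y_1]=-\tau$ and $\E[g;g^2=y_2]=\tau+\zeta$, with symmetric signs elsewhere. This is possible because each support point has mass $2\tau$ and $|g|\ge1$. Then $\E g=\zeta$. Since $|\chi|\le A$,
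\begin{equation}\label{eq:signs}
F=-\tau\bigl(\chi(y_1)-\chi(y_2)\bigr)+\zeta\chi(y_2)<0
\end{equation}
when $\zeta$ is a small multiple of $\delta^K$.

$\bullet$ \emph{Part (a) when $2K>p-1$.} Put $R=12A/\sqrt\delta$ and $\pi=R^{-p}$. Let $g=R$ with probability $\pi$ and $|g|=1$ otherwise, with $\E[g;|g|=1]=-\pi R/2$. Then $\E|g|^p\le2$ and $\zeta=\pi R/2=c\delta^{(p-1)/2}$. Moreover,
\[
|\chi(R^2)|\le\sum_j\frac{|w_j|}{R\sqrt{u_j}}\le\frac1{12},\qquad
\E\chi(g^2)=\E\varphi(v)\ge\varphi(2)\ge\frac13 .
\]
Hence $\chi(1)\ge1/4$, and $F=\pi R\bigl(\chi(R^2)-\chi(1)/2\bigr)<0$.

$\bullet$ \emph{Part (b).} Let $g^2$ be uniform on $\{1,2\}$. Since $w\ge0$, we have $0\le\chi\le1$ and $-\chi'\ge c\delta W(\beta)$ on $[1,2]$. So \eqref{eq:signs} holds with $\tau=1/4$ and $\zeta$ a small absolute multiple of $\delta W(\beta)$. Jensen's inequality gives $W(\beta)\ge(\sum_jw_j\beta^{-j/2})^{-2}\ge A^{-2}$. By Cauchy--Schwarz, the indices with $\beta^j<1/(4\Gamma^2)$ carry at most half the mass of $w$. Thus also $W(\beta)\ge1/(8\Gamma^2)$.

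$\bullet$ \emph{Part (c).} For small $\delta$ we are in Setting I, with $A$ depending only on $\lambda,\beta_1$. By dominated convergence,
\[
\lim_{\delta\to0}\frac\Theta\delta=a_0^2+\sum_{i\ge1}a_i^2\sum_{j\ge i}w_j,\qquad
a_0=\frac{(16-10\lambda)(1-\lambda)}{6-\lambda}\in\Bigl(0,\frac83\Bigr].
\]
If $\mu\ge0$, all weights are nonnegative and the limit is positive. If $\mu<0$, the $a_i$ with $i\ge1$ are negative and sum to $-(a_0-1)$. Then $\sum_{j\ge i}w_j\ge-(a_0-1)$, so the limit is at least $a_0^2-(a_0-1)^3$. This is positive, because $(y-1)^3/y^2\le125/192$ on $[1,8/3]$. In both cases $\Theta\ge c\delta$ for small $\delta$.

Let $g=\zeta+\xi$ with $0<\zeta\le1/2$, where $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. Then $\E\xi^2=\E\xi^3=2$, and (A2) holds. Since $v\le C$ and $\epsilon\le1$, we have $\E\varphi'(v)\le-c$. Lemma~\ref{lem:dema}, after rescaling by $\|g\|_2\in[\sqrt2,3/2]$, gives $F\le C\zeta-c\delta+C\delta^2$. This is negative when $\delta$ is small and $\zeta$ is a small multiple of $\delta$. Finally, $|g|\ge1/2$, so $v_1\ge\delta a_0^2/4$.
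\end{proof}

\section{Analysis of Convergence Rate}

Table~\ref{tab} collects the floors. In the polynomial bounds, the stability constant and the number of buffers stay fixed as $\delta\to0$. The last row allows $K$ to grow, while each coordinate of $U_t$ stays bounded by $4K$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Momentum & Noise & Floor & Source\\
\midrule
None (RMSprop, objective value) & bounded & $O(\delta^2)$ & \cite{dj26}\\
Any nonnegative stable filter & bounded & $\asymp\delta^2$ & Theorems~\ref{thm:dema}, \ref{thm:lower}(b)\\
\AR{}, published coefficients & bounded & $\asymp\delta^2$ & Theorems~\ref{thm:dema}, \ref{thm:lower}(c)\\
\midrule
\AR{}, Algorithm 1 & bounded & $O(\delta^4)$ & Theorem~\ref{thm:dema}\\
Cascade of $K$ averages & $p$ moments & $\asymp\delta^{\min\{2K,p-1\}}$ & Theorems~\ref{thm:cascade}(a), \ref{thm:lower}(a)\\
Cascade, $K=\lfloor c/\delta\rfloor$, $\beta_1=\beta_2$ & bounded & $O(e^{-c/\delta})$ & Theorem~\ref{thm:cascade}(b)\\
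\bottomrule
\end{tabular}
\caption{Worst-case error floors, with $\delta=1-\beta_2$.}\label{tab}
\end{table}

\end{document}
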